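# Shared Layers That Resist Stable Rank Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable rank normalization (SRN) replaces a weight matrix by the nearest matrix of a prescribed, lower stable rank. We ask whether this can be done inside a layer that shares its weights. Two obstructions are classical for $n\times n$ matrices: a) Hurwitz–Radon families, which have only $O(\log n)$ parameters, and b) random subspaces, whose members all have stable rank about $n/4$. We show that random subspaces are not the worst case, even with polynomially many parameters. We construct $m\times n$ shared layers with $n^{\Omega(\varepsilon^2)}$ parameters in which every nonzero matrix has stable rank at least $(1-\varepsilon)\frac{mn}{m+n}$, against $\frac{mn}{(\sqrt m+\sqrt n)^2}$ for a random subspace. For square layers this doubles the previous bound, and their distance from being isometries is asymptotically optimal. We also obtain real bilinear maps that preserve norms up to $1\pm\varepsilon$ with $O(n/\varepsilon)$ outputs, whereas Gaussian maps and all complex maps need $\Omega(n/\varepsilon^2)$.

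## 1 Introduction

Sanyal, Torr and Dokania [13] regularize a network by projecting each weight matrix onto the matrices of stable rank $r=c\min(m,n)$, with $c$ between $0.1$ and $0.9$. Their projection has a closed form because it ranges over all matrices. Many layers cannot range over all matrices. Convolutional, quaternion and hashed layers [6] copy a few parameters into many entries, possibly with signs, and the projection generally destroys this structure. Tanay et al. [17] adapted SRN to convolutions. We have not seen the more basic question asked:

*If a shared layer has many parameters, must it contain a matrix of the stable rank that SRN requests?*

There is a natural guess. A layer consisting of multiples of orthogonal matrices has only logarithmically many parameters. Well beyond that range, the best examples known to us are random subspaces [8, 9], whose members look like Gaussian matrices and have stable rank about $n/4$. One would therefore expect every square layer with $n^{\Omega(1)}$ parameters to admit SRN for every $c>1/4$. This would cover the value $c=0.3$ used for classification in [13].

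We show that the guess is false for every $c<1/2$.

**Contributions**

- We construct shared layers with polynomially many parameters whose stable rank never falls below $(1-\varepsilon)\frac{mn}{m+n}$.
- We determine asymptotically how close to isometries a space of square matrices can be, in every dimension up to $n^{o(1)}$.
- We obtain approximate sums-of-squares formulas whose size depends on the error as $1/\varepsilon$, in place of $1/\varepsilon^2$.

## 2 Background and Intuitions

**Notation.** Throughout, $m\ge n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{srank}(W)=\|W\|_F^2/\|W\|^2$.

**Definition 2.1.** A *shared layer* with $D$ parameters is a map $W(x)=\sum_{k=1}^D x_kA_k$, $x\in\mathbb R^D$, where the $A_k\in\{0,\pm1\}^{m\times n}$ are nonzero and have disjoint supports.

- The layer is *unsigned* if no $A_k$ has a negative entry.
- Its *floor* is $\min_{x\ne0}\operatorname{srank}(W(x))$. We use the same word for any subspace of matrices.

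**Distance from an isometry.** The *defect* of a nonzero real or complex matrix is
$$\operatorname{def}(W)=\Big\|\frac{n}{\|W\|_F^2}W^*W-I\Big\|.$$
It is scale-invariant and controls both ends of the spectrum. In particular,
$$\operatorname{srank}(W)\ge \frac{n}{1+\operatorname{def}(W)}.\tag{1}$$

**Hurwitz–Radon layers.** The layer $\left(\begin{smallmatrix}x_1&-x_2\\x_2&x_1\end{smallmatrix}\right)$ has defect $0$ for every $x\ne0$, so its stable rank cannot be lowered at all. Square layers with this property exist exactly when $D\le\rho(n)$, where $\rho(n)\le2\log_2n+2$ is the Radon–Hurwitz number [14]. By Adams' theorem, every space of real $n\times n$ matrices of dimension greater than $\rho(n)$ contains a nonzero singular matrix [1, 2].

**Random subspaces.** Fix $m/n$ and take the span of $D=o(n)$ independent Gaussian matrices. By concentration, all its members have asymptotically the same normalized extreme singular values as a single Gaussian matrix [7, 8]. The floor is therefore asymptotic to $mn/(\sqrt m+\sqrt n)^2$, and the defect tends to $2\sqrt{n/m}+n/m$. Random choices are also the standard source of highly entangled subspaces [9] and of tensors with small spectral norm [11].

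## 3 Why Should Weight Sharing Obstruct SRN?

**Signs are necessary.** Ordinary convolutions are unsigned. For unsigned square layers, $1/c^2$ parameters already make SRN feasible.

**Proposition 3.1.** *The floor of a shared layer is at most $mn/D$. If the layer is unsigned, it is at most $\sqrt{mn/D}$.*

The proof is in Appendix A.3.

**Anticommutation alone is not enough.** Hurwitz–Radon layers assign anticommuting matrices to the parameters, which costs exponential dimension. A cheaper attempt uses a fixed number of anticommuting symmetric involutions $\gamma_1,\dots,\gamma_L$, and stores the parameters in random symmetric matrices $G_a(x)$ acting on different tensor factors:
$$X=\frac1{\sqrt L}\sum_a\gamma_a\otimes G_a(x),\qquad X^2=\frac1L\sum_aG_a(x)^2 .$$
Most eigenvalues of $X^2$ are close to $1$. The largest is still about $4$, because all the factors can be at their top eigenvalue together. The stable rank remains about $n/4$.

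**A few wrong signs remove the outliers.** We use many more involutions than tensor factors, and let a random fraction $\eta/2$ of the pairs commute. Informally, this prevents more than $1/\eta$ factors from being extreme together. The precise statement is (9) below. With $L=\eta^{-2}$ factors, the top eigenvalue of $X^2$ drops from $4$ to at most $2+O(\eta)$.

The ingredients come from the theory of $q$-Gaussian operators, whose squared norm is $4/(1-q)$ [3]. Random commutation signs are due to Speicher [16], and Śniady [15] built matrix models on tensor factors. Those models reproduce the limiting eigenvalue distribution, while we need the extreme eigenvalues for all $x$ at once. Our last operator estimate is an approximate, compressed version of the known fact that $C^*C+CC^*=1$ implies $\|C^2\|\le1/2$ (cf. [10]).

## 4 Stable Rank Normalization with Shared Weights

**The problem statement.** Given a shared layer, a parameter $x_0\neq0$ and a target $r<\operatorname{srank}(W(x_0))$, SRN within the layer is
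$$\min_{x\ne 0}\ \|W(x)-W(x_0)\|_F^2\quad\text{s.t.}\quad \operatorname{srank}(W(x))=r.\tag{2}$$
By continuity, (2) is feasible exactly when $r$ is at least the floor.

**The answer.** The following theorem is proved in Appendix A.1.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. For every $\varepsilon\in(0,1)$ and all $m\ge n\ge n_0(\varepsilon)$, there are an $m\times n$ shared layer with $D\ge n^{\delta\varepsilon^2}$ parameters and a number $\kappa>0$ such that every unit vector $x$ satisfies*

a) $\|\kappa^2W(x)^\top W(x)-I\|\le n/m+\varepsilon$;

b) $\operatorname{def}(W(x))\le n/m+\varepsilon$;

c) $\operatorname{srank}(W(x))\ge(1-\varepsilon)\dfrac{mn}{m+n}$.

Setting parameters to zero gives the same bounds for every smaller $D$. The table compares the three families.

| Family | Parameters | Floor | Defect |
|---|---|---|---|
| Hurwitz–Radon ($m=n$) | $\le 2\log_2n+2$ | $n$ | $0$ |
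| Random subspace | $o(n)$ | $\sim\frac{mn}{(\sqrt m+\sqrt n)^2}$ | $\sim2\sqrt{n/m}+n/m$ |
| Theorem 1 | $n^{\delta\varepsilon^2}$ | $\ge(1-\varepsilon)\frac{mn}{m+n}$ | $\le n/m+\varepsilon$ |

**Algorithm for building the layer.** The input $\theta$ sets the ratio of columns to rows. The integer $M$ is a large constant, and $d$ grows with $n$.

**Algorithm 1.** *Input:* $\theta\in(0,1]$, an integer $d$, and powers of two $1/\eta\ge16$ and $M\ge\eta^{-2}$.

1. Put $p=1-\eta$, $L=\eta^{-2}$ and $D=\lceil d^{1/6}\rceil$. Let $\mathcal A$ be an $\mathbb F_2$-vector space with $M$ elements. Order it arbitrarily and split it into $L$ equal classes $\mathcal A_1,\dots,\mathcal A_L$.
2. Fix signs $s_{\alpha\beta}=s_{\beta\alpha}$ for distinct $\alpha,\beta\in\mathcal A$, and a set $\mathcal B\subseteq\mathcal A$, as in Lemma A.2. They are typical random signs of mean $-p$ and a typical random set of density $\theta$.
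3. Let $\mathcal K$ have orthonormal basis $(e_z)$, $z\in\mathbb F_2^{\mathcal A}$. Define
$$E_\alpha e_z=\Big(\prod_{\beta<\alpha}s_{\alpha\beta}^{z_\beta}\Big)e_{z+\mathbf 1_\alpha},\qquad h(z)=\sum_\alpha z_\alpha\,\alpha\in\mathcal A .$$
Let $P$ project onto the span of those $e_z$ with $h(z)\in\mathcal B$.
4. For each $\alpha$, form a Hermitian $d\times d$ matrix $H_\alpha(x)$. Its entry $(i,j)$, $i\le j$, is $\sqrt{D/d}\,\omega x_k$. The index $k$ is uniform in $\{1,\dots,D\}$, and $\omega$ is a uniform fourth root of unity, or a uniform sign if $i=j$. All these choices are independent.
5. For $\alpha\in\mathcal A_a$, let $H_\alpha(x)$ act on the $a$-th factor of $(\mathbb C^d)^{\otimes L}$. Put
$$X(x)=\frac1{\sqrt M}\sum_\alpha E_\alpha\otimes H_\alpha(x),$$
and let $B(x)$ consist of the columns selected by $P\otimes I$.
6. Replace each entry $u+v\sqrt{-1}$ of $B(x)$ by the real block $\left(\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\right)$.

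The $E_\alpha$ are symmetric signed permutation matrices with disjoint supports. They satisfy $E_\alpha^2=I$ and $E_\alpha E_\beta=s_{\alpha\beta}E_\beta E_\alpha$. Hence every entry of the output is $0$ or $\pm\kappa x_k$, with $\kappa=\sqrt{D/(Md)}$.

## 5 Consequences

**Feasibility of SRN.** For every $c<1/2$, there are square layers with $n^{\Omega(1)}$ parameters in which (2) is infeasible for $r=cn$. When $m=10n$, the same holds for every $c\le0.9$, which covers all the values tried in [13].

**The optimal defect.** Let $\Delta(n,D)$ be the minimum, over $D$-dimensional spaces of real $n\times n$ matrices, of the largest defect in the space. A random subspace gives only $3+o(1)$.

**Corollary 2.** *As $n\to\infty$,*
$$\Delta(n,D)=\begin{cases}0,& D\le\rho(n),\\ 1+o(1),&\rho(n)<D\le n^{o(1)}.\end{cases}$$

*Proof.* The first case is the Hurwitz–Radon theorem. In the second case every such space contains a nonzero singular matrix [2], whose defect is at least $1$. Theorem 1(b) gives the matching upper bound. ∎

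**Approximate sums-of-squares formulas.** Apply Theorem 1(a) with $\varepsilon/2$ and set $f(x,y)=\kappa W(x)y$.

**Corollary 3.** *For fixed $\varepsilon\in(0,1)$ and large $n$, there is a bilinear map $f:\mathbb R^D\times\mathbb R^n\to\mathbb R^{\lceil2n/\varepsilon\rceil}$ with $D\ge n^{\delta\varepsilon^2/4}$ such that, for all $x,y$,*
$$(1-\varepsilon)\|x\|^2\|y\|^2\le\|f(x,y)\|^2\le(1+\varepsilon)\|x\|^2\|y\|^2 .$$

A Gaussian map needs $\Omega(n/\varepsilon^2)$ outputs, even for a single $x$. So does every complex bilinear map with $D\ge\varepsilon^{-2}$, by the following standard moment bound, proved in Appendix A.3.

**Proposition 5.1.** *Every complex subspace of $\mathbb C^{m\times n}$ of dimension $D$ contains a matrix with $\operatorname{def}(W)^2\ge n/m-2/(D+1)$.*

**Best rank-one approximation ratio.** For $D\le n$, the ratio of the spectral norm to the Frobenius norm of a real $D\times n\times n$ tensor is at least $1/\sqrt{Dn}$. Equality is possible only for $D\le\rho(n)$ [11]. For $D=o(n)$, Gaussian tensors come within a factor $2+o(1)$ of this bound. A tensor whose slices form an orthonormal basis of a layer has ratio $(D\cdot\text{floor})^{-1/2}$. Theorem 1 therefore lowers the factor to $\sqrt2+o(1)$ for all $D\le n^{o(1)}$.

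## 6 Conclusion

Signed weight sharing can obstruct SRN well above the stable rank of a Gaussian matrix, and polynomially many parameters do not remove the obstruction. For square layers our construction has asymptotically optimal defect.

We have not proved that $mn/(m+n)$ is the largest possible floor, although we conjecture this for fixed $m/n$ and $D\ge n^{\Omega(1)}$. Our results are also asymptotic: the exponent $\delta$ is small, and we do not estimate $n_0(\varepsilon)$.

## A Technical Proofs

Appendix A.1 deduces Theorem 1 from a bound on one limiting operator, and Appendix A.2 proves that bound. Appendix A.3 proves the two elementary propositions. Auxiliary lemmas, including two quoted theorems, are collected in Appendix A.4.

**The limiting operator.** Let $\mathcal F_a$ be the Hilbert space whose orthonormal basis consists of the finite words over $\mathcal A_a$. For $\alpha\in\mathcal A_a$, let $\ell_\alpha$ prepend the letter $\alpha$. Within a class,
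$$\ell_\alpha^*\ell_\beta=\mathbf 1[\alpha=\beta],\qquad\sum_{\alpha\in\mathcal A_a}\ell_\alpha\ell_\alpha^*\le1.$$
On $\mathcal K\otimes\mathcal F_1\otimes\dots\otimes\mathcal F_L$, define
$$c_\alpha=E_\alpha\otimes\ell_\alpha,\qquad C=\frac1{\sqrt M}\sum_\alpha c_\alpha,\qquad Y=C+C^* .$$
We write $P$ for $P\otimes I$.

**Proposition A.1.** *For fixed $\eta$ and $\theta$, and all sufficiently large $M$,*
$$\|P(Y^2-1)P\|\le\theta+17\eta.$$

### A.1 Proof of the Main Theorem

Choose $\eta\in(\varepsilon/70,\varepsilon/35]$ with $1/\eta$ a power of two. We only use values of $\theta$ that are multiples of $\eta$. Fix $M$ so large that, for each of these finitely many values, Proposition A.1 holds and $\theta':=|\mathcal B|/M$ satisfies $|\theta'-\theta|\le\eta$. The latter is possible by Lemma A.2(i). In this subsection $d\to\infty$.

**The Gaussian model.** Let $B_G$ be defined like $B(x)$, with the $H_\alpha(x)$ replaced by independent GUE matrices, independent of the choices in Algorithm 1. By Lemma A.3 and Proposition A.1, for large $d$ the event
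$$\|B_G^*B_G-I\|\le\theta+17.5\eta\tag{3}$$
has probability at least $1/2$.

**A fixed parameter vector.** Fix a unit vector $x$. The entries of $H_\alpha(x)$ have the same mean and covariance as those of a GUE matrix. For a matrix $B$ with at least as many rows as columns, put
$$\Lambda(B)=\begin{pmatrix}-I&B\\B^*&I\end{pmatrix}.$$
Each singular value $\tau$ of $B$, including any that vanish, contributes the eigenvalues $\pm\sqrt{1+\tau^2}$. The remaining eigenvalues equal $-1$.

We apply Lemma A.4 to $\Lambda(B(x))$, with one summand for each $\alpha$ and each pair $i\le j$. Its Gaussian model is $\Lambda(B_G)$. The parameters of the lemma are bounded as follows.

- Each summand has norm at most $\sqrt{D/d}$.
- Since $\mathbb EX(x)^2=I$, we have $\sigma\le1$.
- For unit vectors $v,w$, we have $\langle v,(E_\alpha\otimes H_\alpha)w\rangle=\operatorname{tr}(H_\alpha N_\alpha)$, where $N_\alpha$ is a partial trace of a rank-one operator of norm one. Thus $N_\alpha$ has trace norm at most $1$, and this variable has second absolute moment $\|N_\alpha\|_F^2/d\le1/d$. Independence gives $\mathbb E|\langle v,X(x)w\rangle|^2\le1/d$, so $\sigma_*\le2/\sqrt d$.

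Take $t=D\log d$. The error in Lemma A.4 is
$$O\Big(\sqrt{t/d}+(D/d)^{1/6}t^{2/3}+t\sqrt{D/d}\Big)=o(1).$$
Suppose the two spectra are this close and (3) holds. Every positive eigenvalue of $\Lambda(B(x))$ is at least $1$, so it lies within $o(1)$ of a positive eigenvalue of $\Lambda(B_G)$. For large $d$ this gives $\|B(x)^*B(x)-I\|\le\theta+18\eta$. Since (3) is independent of $B(x)$,
$$\Pr\big[\|B(x)^*B(x)-I\|>\theta+18\eta\big]\le 2^{M+2}d^{L}\,d^{-D}.\tag{4}$$

**All parameter vectors.** The unit sphere of $\mathbb R^D$ has an $\eta$-net of size at most $(3/\eta)^D$. By (4), the bound $\theta+18\eta$ holds on the whole net with probability tending to one.

For each unit vector $y$, the map $x\mapsto\|B(x)y\|^2-\|x\|^2$ is a real quadratic form. Its largest absolute value on the sphere is at most $(1-2\eta)^{-1}$ times its largest absolute value on the net. Hence
$$\|B(x)^*B(x)-I\|\le\frac{\theta+18\eta}{1-2\eta}\le\theta+23\eta\qquad\text{for all unit }x.\tag{5}$$

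**Column norms.** Each column of $X(x)$ has $Md$ occupied positions, with independent parameter indices. The number of positions holding a given parameter is binomial with mean $Md/D$. By Chernoff's inequality, all $2^Md^LD$ of these counts lie within a factor $1\pm\eta$ of their mean, with probability tending to one. On this event, every column of $B(x)$ has squared norm in $[1-\eta,1+\eta]$ for every unit $x$.

Fix an outcome with this property that also satisfies (5). Step 6 of the algorithm repeats each singular value twice and preserves column norms. Its output has $m_d=2^{M+1}d^L$ rows. It has $\theta'm_d$ columns, because $h$ is linear and onto.

**Fitting the shape.** Since $m_{d+1}/m_d\to1$, the following choices are valid for large $n$.

- *Case $n/m\le1-3\eta$.* Choose $\theta\in[n/m+2\eta,\,n/m+3\eta]$, and take the least $d$ with $\theta'm_d\ge n$. Then $m_d\le(1+\eta)n/(n/m+\eta)\le m$. Delete columns until $n$ remain, and append zero rows.
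- *Case $n/m>1-3\eta$.* Choose $\theta=1$, so that $\theta'=1$, and take the largest $d$ with $m_d\le n$. Then $m_d\ge(1-\eta)n$. Append zero rows and zero columns.

In both cases the result is $\kappa W(x)$ for an $m\times n$ shared layer $W$. Every unit $x$ satisfies
$$\|\kappa^2W(x)^\top W(x)-I\|\le\frac nm+26\eta,\qquad\Big|\frac{\kappa^2\|W(x)\|_F^2}{n}-1\Big|\le2\eta .$$
This proves (a). It also gives
$$\operatorname{def}(W(x))\le\frac{n/m+28\eta}{1-2\eta}\le\frac nm+35\eta,$$
which proves (b). Part (c) follows from (1).

Finally, $m_d\ge n/2$, so $D\ge(n/2^{M+2})^{\eta^2/6}\ge n^{\eta^2/7}$ for large $n$. We may take $\delta=1/(7\cdot70^2)$. ∎

### A.2 Proof for the Limiting Operator

Here $\eta$, $L$ and $\theta$ are fixed, and $o(1)$ denotes a number or an operator whose norm tends to zero as $M\to\infty$.

**Step 1: approximate relations.** Since $\sum_\alpha c_\alpha c_\alpha^*\le L$, every operator matrix $K=[K_{\beta\alpha}]$ satisfies
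$$\Big\|\sum_{\alpha,\beta}c_\beta K_{\beta\alpha}c_\alpha^*\Big\|\le L\|K\|.\tag{6}$$
Within a class, $c_\alpha^*c_\beta=\mathbf 1[\alpha=\beta]$. Across classes, $c_\alpha^*c_\beta=s_{\alpha\beta}\,c_\beta c_\alpha^*$.

Put $V_a=\sqrt{L/M}\sum_{\alpha\in\mathcal A_a}c_\alpha$, so that $C=L^{-1/2}\sum_aV_a$. Write $s_{\alpha\beta}=-p+(s_{\alpha\beta}+p)$. Then (6) and Lemma A.2(ii) give
$$V_a^*V_a=1,\qquad V_a^*V_b=-p\,V_bV_a^*+o(1)\quad(a\ne b).\tag{7}$$

We also claim that
$$C^*PC=\theta\,C^*C+o(1).\tag{8}$$
Let $F=\mathbf 1_{\mathcal B}-\theta$, so that $P-\theta$ multiplies $e_z$ by $F(h(z))$. Expand $C^*(P-\theta)C=M^{-1}\sum_{\alpha,\beta}c_\alpha^*(P-\theta)c_\beta$.

- A term with $\alpha=\beta$ is multiplication by $F(h(z)+\alpha)$. These terms add up to the scalar $\sum_\alpha F(\alpha)$, which is $o(M)$ by Lemma A.2(i).
- A term with distinct $\alpha,\beta$ in the same class vanishes.
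- A term with $\alpha,\beta$ in different classes equals $c_\beta K_{\beta\alpha}c_\alpha^*$, where $K_{\beta\alpha}=E_\beta E_\alpha(P-\theta)E_\beta E_\alpha$. This operator is multiplication by $s_{\alpha\beta}F(h(z)+\alpha+\beta)$.

Set $K_{\beta\alpha}=0$ within classes. Then $K$ is a direct sum, over $z$, of the matrices in Lemma A.2(iii). Thus $\|K\|=o(M)$, and (6) proves (8).

**Step 2: the ranges of the $V_a$ overlap little.** Let $R=\sum_aV_aV_a^*$. Its norm equals that of the positive operator matrix $[V_a^*V_b]$. If $\sum_a\|\xi_a\|^2=1$, then (7) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{a,b}\langle\xi_a,V_a^*V_b\xi_b\rangle&=1-p\sum_{a\ne b}\langle V_b^*\xi_a,V_a^*\xi_b\rangle+o(1)\\&\le1+p\sum_{a,b}\|V_b^*\xi_a\|^2+o(1)\\&\le1+p\|R\|+o(1).\end{aligned}$$
Taking the supremum and using $1-p=\eta$, we obtain
$$\|R\|\le\frac{1+o(1)}{\eta}.\tag{9}$$
This is the step that needs $p<1$.

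**Step 3: $C$ almost anticommutes with its adjoint.** Put $T=C^*C$ and $S=CC^*$. Summing (7) gives
$$T+pS=1+\frac pLR+o(1).$$
By (9), we have $0\le pR/L\le p\eta+o(1)$. For large $M$ it follows that $1-\eta\le T+pS\le1+\eta$. In particular $\|S\|=\|T\|\le1+\eta$. Adding $\eta S$ gives
$$1-\eta\le T+S\le\lambda,\qquad\lambda:=1+3\eta.\tag{10}$$

**Step 4: bounding $PC^2P$.** Let $g(t)=t(\lambda-t)=\lambda^2/4-(t-\lambda/2)^2$. By (10),
$$C^*TC\le C^*(\lambda-S)C=g(T).$$
The operators $\lambda/2-T$ and $S-\lambda/2$ have norm at most $\lambda/2$, and by (10) they differ by at most $4\eta$ in norm. Their squares therefore differ by at most $4\lambda\eta\le5\eta$. Hence
$$C^*TC\le g(S)+5\eta.\tag{11}$$

Now $g(S)=JJ^*$, where $J=C(\lambda-T)^{1/2}$. By (8),
$$\|Pg(S)P\|=\|J^*PJ\|\le\theta\|g(T)\|+o(1)\le\frac{\theta\lambda^2}4+o(1)\le\frac\theta4+2\eta+o(1).$$
Using (8) again, followed by (11), we get
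$$\begin{aligned}\|PC^2P\|^2&=\|PC^*(C^*PC)CP\|\\&\le\theta\,\|PC^*TCP\|+o(1)\\&\le\theta^2/4+7\theta\eta+o(1).\end{aligned}$$
Thus $\|PC^2P\|\le\theta/2+7\eta$ for large $M$.

Finally, $Y^2-1=(T+S-1)+C^2+(C^*)^2$. By (10),
$$\|P(Y^2-1)P\|\le3\eta+2(\theta/2+7\eta)=\theta+17\eta.\qquad∎$$

### A.3 Proofs of the Elementary Bounds

**Proof of Proposition 3.1.** Let $N$ be the total number of nonzero entries of the $A_k$. Some $A_k$ has at most $N/D$ of them, and its spectral norm is at least $1$. The floor is therefore at most $N/D\le mn/D$.

If the layer is unsigned, testing $W(1,\dots,1)$ on constant vectors shows that its spectral norm is at least $N/\sqrt{mn}$. Its stable rank is then at most $mn/N$. The smaller of $N/D$ and $mn/N$ is at most $\sqrt{mn/D}$. ∎

**Proof of Proposition 5.1.** Let $U_1,\dots,U_D$ be a Frobenius-orthonormal basis, and let $W=\sum_kz_kU_k$ with $z$ uniform on the complex unit sphere. The fourth moments of $z$ give
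$$\mathbb E\operatorname{tr}(W^*W)^2=\frac{\|\sum_kU_k^*U_k\|_F^2+\|\sum_kU_kU_k^*\|_F^2}{D(D+1)}\ge\frac D{D+1}\Big(\frac1n+\frac1m\Big),$$
because both sums have trace $D$. Moreover,
$$\operatorname{def}(W)^2\ge\tfrac1n\operatorname{tr}(nW^*W-I)^2=n\operatorname{tr}(W^*W)^2-1 .$$
Taking expectations and using $n\le m$ proves the claim. ∎

### A.4 Auxiliary Lemmas

**Lemma A.2.** *Let $\chi_{\alpha\beta}$ be $1$ if $\alpha$ and $\beta$ lie in different classes, and $0$ otherwise. There are signs $s_{\alpha\beta}=s_{\beta\alpha}$ and a set $\mathcal B\subseteq\mathcal A$ such that, with $F=\mathbf 1_{\mathcal B}-\theta$, each of the following is $O(\sqrt{M\log M})$:*

(i) $\big|\sum_\alpha F(\alpha)\big|$;

(ii) $\big\|[\chi_{\alpha\beta}(s_{\alpha\beta}+p)]_{\alpha,\beta}\big\|$;

(iii) $\max_{w\in\mathcal A}\big\|[\chi_{\alpha\beta}s_{\alpha\beta}F(w+\alpha+\beta)]_{\alpha,\beta}\big\|$.

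*If $\theta=1$, we take $\mathcal B=\mathcal A$.*

*Proof.* Put each element into $\mathcal B$ independently with probability $\theta$. By Hoeffding's inequality and a union bound, there is an outcome for which $\sum_\alpha F(\alpha)\psi(\alpha)=O(\sqrt{M\log M})$ for all $M$ characters $\psi$ of $\mathcal A$. The trivial character gives (i).

Up to sign, these sums are the eigenvalues of $[F(w+\alpha+\beta)]$. Deleting the diagonal blocks at most doubles the norm, so $[\chi_{\alpha\beta}F(w+\alpha+\beta)]$ has norm $O(\sqrt{M\log M})$ for every $w$.

Fix this $\mathcal B$, and choose the signs independently with mean $-p$. Consider the matrix in (ii) and the $M$ matrices $[\chi_{\alpha\beta}(s_{\alpha\beta}+p)F(w+\alpha+\beta)]$. Each is symmetric, with independent centered entries above the diagonal that are bounded by $2$. Each therefore has norm $O(\sqrt M)$, except with probability $O(e^{-M})$ [12, Section 4.4]. A union bound and the triangle inequality give (ii) and (iii). ∎

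**Lemma A.3** (Chen, Garza-Vargas and van Handel [5, Section 9]). *Fix $M$ and $L$. Let $G_\alpha$, $\alpha\in\mathcal A$, be independent $d\times d$ GUE matrices with entry variance $1/d$. For $\alpha\in\mathcal A_a$, let $G_\alpha$ act on the $a$-th factor of $(\mathbb C^d)^{\otimes L}$. For every fixed noncommutative polynomial $Q$ with matrix coefficients,*
$$\|Q((G_\alpha)_\alpha)\|\longrightarrow\|Q((\ell_\alpha+\ell_\alpha^*)_\alpha)\|$$
*in probability as $d\to\infty$.*

This is the case of their strong convergence theorem for tensor GUE models in which every matrix acts on a single factor.

**Lemma A.4** (Brailovskaya and van Handel [4, Section 2.2.1]). *Let $Z=Z_0+\sum_iZ_i$ be an $N\times N$ Hermitian matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, centered and Hermitian, with $\|Z_i\|\le b$ almost surely. Let $G$ be a Hermitian Gaussian matrix with the same mean and covariance. Put*
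$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(Z-Z_0)w\rangle|^2 .$$
*There is a universal constant $K_0$ such that, for every $t\ge0$ and every coupling of $Z$ and $G$, their spectra are within Hausdorff distance*
$$K_0\big(\sigma_*t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big)$$
*with probability at least $1-Ne^{-t}$.*
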